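\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\SOL}{SOL}

\begin{document}

\title{On a direct convergence proof for\\ monotone nested variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lampariello, Priori and Sagratella proved that their projected averaging
Tikhonov algorithm solves nested variational inequalities whose two maps are
merely monotone. We give a simpler proof of this theorem. The stopping test of
the inner loop is verified directly, by following the distance from the
iterates to one explicit point. This replaces an argument by contradiction
through limit points of the inner loop and the dual variational inequality.
The same computation yields the complexity of the method, and an example shows
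that the underlying estimate is tight up to a constant factor.

\medskip\noindent
\textbf{Keywords} Nested variational inequality $\cdot$ Tikhonov method
$\cdot$ Averaging $\cdot$ Complexity analysis
\end{abstract}

\section{Introduction}

In a nested variational inequality (VI), an upper-level VI selects among the
solutions of a lower-level one. Models of this kind occur in power control for
communication networks \cite{FPSL} and in multi-portfolio optimization
\cite{LNRSS21}.

The Tikhonov schemes of \cite{FPSL,LNRSS20} need an upper-level map that is
monotone plus. Lampariello, Priori and Sagratella \cite{LPS} removed this
restriction by averaging. Their main result, \cite[Theorem~1]{LPS}, is the
subsequential convergence of their Projected Averaging Tikhonov Algorithm
(PATA) under plain monotonicity. Later work has obtained rates for other
algorithms, among them extragradient methods \cite{DMSS,ACF,SY}, proximal
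double-loop methods \cite{CMS} and fast diagonal methods \cite{BCCH}. For PATA
itself, the simplest proof known to us is still the original one.

We prove the same theorem, for the same algorithm and all admissible
parameters, by a more direct route. The main task is to show that every inner
loop stops. In \cite{LPS} this is done twice: by contradiction for the
convergence theorem, and by converting between three error measures for the
complexity theorem. Here one short computation serves both purposes.

The ingredients are classical. Telescoping squared distances along averaged
projection steps goes back to Bruck \cite{Bruck} and to Nemirovski and Yudin
\cite{NY}, and is also the starting point of \cite{LPS}. Testing along a
segment is Minty's device \cite{Minty}. Passing from dual to primal accuracy
at the price of a square root is known as well; see \cite{MS} and, closest to
our argument, the proof of \cite[Theorem~2]{LPS}. The short step from the
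subproblems to the nested problem is that of \cite[Proposition~1]{LPS}, and we
reprove it. Our contribution is to put a suitable point of Minty's segment into
the telescoping sum from the outset, which makes the intermediate steps
unnecessary.

\section{Problem definition and motivation}\label{sec:problem}

Given $F,G:\mathbb R^n\to\mathbb R^n$ and $Y\subseteq\mathbb R^n$, write
\[
\SOL(F,Y)\triangleq\{x\in Y:\ F(x)^\top(x-y)\le 0\quad\forall\,y\in Y\}.
\]
The nested VI asks for a point $x$ with
\begin{equation}\label{eq:nested}
x\in\SOL(F,Y),\qquad G(x)^\top(x-y)\le 0\quad\forall\,y\in\SOL(F,Y).
\end{equation}
A map $\Psi$ is monotone on $Y$ if $\Psi(x)^\top(x-y)\ge\Psi(y)^\top(x-y)$ for
all $x,y\in Y$. Our standing assumptions are those of \cite{LPS}:
\begin{itemize}
\item[(A1)] $G$ is monotone and $L_G$-Lipschitz on $Y$;
\item[(A2)] $F$ is monotone and $L_F$-Lipschitz on $Y$;
\item[(A3)] $Y$ is a nonempty compact convex set.
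\end{itemize}

To see what is saved, recall how the proof of \cite[Theorem~1]{LPS} treats the
inner loop. It supposes that the loop never stops, derives a telescoping
estimate and extracts a limit point of the averages. It shows that this point
solves a dual (Minty) VI, and invokes the equivalence of dual and primal VIs
\cite[Theorem~2.3.5]{FP}. Continuity of the function in the stopping test then
gives a contradiction. Since this yields no iteration count, the proof of
\cite[Theorem~2]{LPS} returns to the dual estimate. It normalizes
$L_F+L_G<1$, bounds a natural residual by the dual error, and bounds the primal
error by that residual.

Of these steps we keep only the telescoping. Thus,
\begin{itemize}
\item the inner loop is handled without subsequences, dual problems or
residual maps;
\item the only facts quoted in the convergence proof are the Cauchy--Schwarz
inequality and the nonexpansiveness of the projection.
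\end{itemize}

\section{The projected averaging Tikhonov algorithm}\label{sec:algo}

Let $P_Y$ be the Euclidean projection onto $Y$, let $D$ be the diameter of $Y$,
and put
\[
\Phi_\tau\triangleq F+\frac1\tau\,G,\qquad
H\triangleq\max_{y\in Y}\|G(y)\|,\qquad
R\triangleq\max_{y\in Y}\|F(y)\|.
\]
For $\tau>0$, the map $\Phi_\tau$ is monotone, $(L_F+L_G/\tau)$-Lipschitz and
bounded by $R+H/\tau$ on $Y$. The whole analysis rests on the following
estimate.

\begin{proposition}\label{prop:key}
Let {\rm (A3)} hold, and let $\Psi$ be monotone, $L$-Lipschitz and bounded in
norm by $M>0$ on $Y$. Given $x^0\in Y$ and $\gamma_0,\dots,\gamma_m>0$, set
$x^{j+1}=P_Y(x^j-\gamma_j\Psi(x^j))$ for $j=0,\dots,m$, and
\[
\Gamma=\sum_{j=0}^m\gamma_j,\qquad
z=\frac1\Gamma\sum_{j=0}^m\gamma_jx^j,\qquad
t_m=\left(\frac{D^2+M^2\sum_{j=0}^m\gamma_j^2}{2\Gamma}\right)^{1/2}.
\]
If $t_m\le1$, then
\begin{equation}\label{eq:key}
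\Psi(z)^\top(z-y)\le(1+LD^2)\,t_m\qquad\forall\,y\in Y.
\end{equation}
\end{proposition}

\begin{proof}
Fix $y\in Y$, write $t=t_m\in(0,1]$, and let $v=z+t(y-z)\in Y$. By
nonexpansiveness of $P_Y$, and then by monotonicity,
\begin{align*}
\|x^{j+1}-v\|^2
&\le\|x^j-v\|^2-2\gamma_j\Psi(x^j)^\top(x^j-v)+\gamma_j^2M^2\\
&\le\|x^j-v\|^2-2\gamma_j\Psi(v)^\top(x^j-v)+\gamma_j^2M^2.
\end{align*}
Sum over $j=0,\dots,m$. Since
$\sum_j\gamma_j(x^j-v)=\Gamma(z-v)=\Gamma t\,(z-y)$, we obtain
\[
2\Gamma t\,\Psi(v)^\top(z-y)\le D^2+M^2\sum_{j=0}^m\gamma_j^2=2\Gamma t^2,
\]
that is, $\Psi(v)^\top(z-y)\le t$. As $\|\Psi(z)-\Psi(v)\|\le LtD$, replacing
$\Psi(v)$ by $\Psi(z)$ adds at most $LD^2t$.
\end{proof}

The left-hand side of \eqref{eq:key} is exactly the quantity that PATA tests.
We recall the algorithm from \cite{LPS}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: PATA}\\[4pt]
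\textbf{Data:} tolerances $\{\varepsilon_i\}$, parameters
$\{\tau_i\}\subseteq(0,\infty)$, stepsizes $\{\gamma_j\}\subseteq(0,1]$,
a point $w^0=y^0\in Y$, and $i=l=0$.\\[4pt]
\textbf{for} $k=0,1,\dots$ \textbf{do}\\[4pt]
\hspace*{1em}(S.1)\quad
$y^{k+1}=P_Y\big(y^k-\gamma_{k-l}\Phi_{\tau_i}(y^k)\big)$;\\[4pt]
\hspace*{1em}(S.2)\quad
$z^{k+1}=\sum_{j=l}^{k+1}\gamma_{j-l}\,y^j\Big/\sum_{j=l}^{k+1}\gamma_{j-l}$;\\[4pt]
\hspace*{1em}(S.3)\quad \textbf{if}
$\Phi_{\tau_i}(z^{k+1})^\top(z^{k+1}-y)\le\varepsilon_i$ for all $y\in Y$
\textbf{then}\\[2pt]
\hspace*{6em}$w^{i+1}=z^{k+1}$,\quad $i\leftarrow i+1$,\quad $l\leftarrow k+1$.
\end{minipage}}
\end{center}

The iterations that share a value of $i$ form the $i$th inner loop. The index
$l$ records where this loop began.

\section{Main convergence properties}\label{sec:conv}

\begin{theorem}[Lampariello, Priori and Sagratella]\label{th:main}
Let {\rm (A1)--(A3)} hold, and suppose that
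\begin{equation}\label{eq:params}
\sum_{j=0}^\infty\gamma_j=\infty,\qquad
\frac{\sum_{j=0}^m\gamma_j^2}{\sum_{j=0}^m\gamma_j}\to0,\qquad
\tau_i\to\infty,\qquad \varepsilon_i>0,\qquad \tau_i\varepsilon_i\to0.
\end{equation}
Then PATA generates an infinite sequence $\{w^i\}\subseteq Y$, and all its
limit points solve \eqref{eq:nested}.
\end{theorem}

\begin{proof}
Suppose that the $i$th inner loop begins at index $l$. The $m$th point it
tests, $z^{l+m}$, is the point $z$ of Proposition~\ref{prop:key} for
$\Psi=\Phi_{\tau_i}$ and $x^0=y^l$. By \eqref{eq:params}, $t_m\to0$. Hence the
loop stops, at the latest at the first $m\ge1$ with
\begin{equation}\label{eq:stop}
(1+LD^2)\,t_m\le\min\{1,\varepsilon_i\}.
\end{equation}
So $w^{i+1}\in Y$ is defined for every $i$, and (S.3) reads
\begin{equation}\label{eq:low}
F(w^{i+1})^\top(w^{i+1}-y)+\frac1{\tau_i}\,G(w^{i+1})^\top(w^{i+1}-y)
\le\varepsilon_i\qquad\forall\,y\in Y.
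\end{equation}
For $y\in\SOL(F,Y)$ the first term is at least $F(y)^\top(w^{i+1}-y)\ge0$, by
monotonicity. Therefore
\begin{equation}\label{eq:up}
G(w^{i+1})^\top(w^{i+1}-y)\le\tau_i\varepsilon_i
\qquad\forall\,y\in\SOL(F,Y).
\end{equation}
The numbers $1/\tau_i$, $\varepsilon_i$ and $\tau_i\varepsilon_i$ tend to zero,
and $F$ and $G$ are continuous on $Y$. Along any convergent subsequence of
$\{w^{i+1}\}$, the inequalities \eqref{eq:low} and \eqref{eq:up} thus become
the two conditions in \eqref{eq:nested}.
\end{proof}

The hypotheses of \cite[Theorem~1]{LPS} are (A1)--(A3), the two stepsize
conditions in \eqref{eq:params}, and
\[
1/\tau_i\downarrow0,\qquad \sum_i1/\tau_i=\infty,\qquad
\varepsilon_i=c\,\tau_i^{-\beta}\quad\text{with } c>0,\ \beta>1.
\]
They imply \eqref{eq:params}, so that theorem is now proved in full. Limit
points exist by (A3). The rest of the paper is not needed for this result.

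Condition \eqref{eq:stop} is explicit, so the complexity of PATA requires no
second analysis of the inner loop. As in \cite{LPS}, we measure lower-level
accuracy by $V(x)\triangleq\|x-P_Y(x-F(x))\|$.

\begin{theorem}\label{th:complexity}
Let {\rm (A1)--(A3)} hold and let $\delta_{\rm up},\delta_{\rm low}\in(0,1)$.
Run PATA with $\gamma_0=1$, $\gamma_j=1/(2\sqrt j)$ for $j\ge1$,
$\tau_i=\max\{1,i\}$ and $\varepsilon_i=\tau_i^{-2}$. Put $L=L_F+L_G$,
$M=R+H+1$ and
\[
I=\left\lceil\max\left\{\frac1{\delta_{\rm up}},
\frac{H+1}{\delta_{\rm low}}\right\}\right\rceil,\qquad
A=(1+LD^2)^2(D^2+M^2)\,I^4.
\]
Within $(I+1)\lceil(7A\ln A)^2\rceil$ iterations, PATA produces the point
$w=w^{I+1}$, and
\[
V(w)\le\delta_{\rm low},\qquad
G(w)^\top(w-y)\le\delta_{\rm up}\quad\forall\,y\in\SOL(F,Y).
\]
\end{theorem}

\begin{proof}
Since $\tau_i\ge1$, the constants $L$ and $M$ are valid in every inner loop.
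For $m\ge1$, comparison with integrals gives $\sum_{j=0}^m\gamma_j\ge\sqrt m$
and $\sum_{j=0}^m\gamma_j^2\le(5+\ln m)/4$. Hence
\[
t_m^2\le(D^2+M^2)\,h(m),\qquad h(r)\triangleq\frac{1+\ln r}{\sqrt r}.
\]
For $i\le I$ we have $\varepsilon_i\ge I^{-2}$, so \eqref{eq:stop} holds once
$h(m)\le1/A$. Let $r=(7A\ln A)^2$. Since $A\ge16$,
\[
1+\ln r=1+2\ln7+2\ln A+2\ln\ln A\le7\ln A,
\]
which means $h(r)\le1/A$. As $h$ decreases on $[e,\infty)$, each of the loops
$i=0,\dots,I$ takes at most $\lceil r\rceil$ iterations.

The bound on $G$ is \eqref{eq:up} with $i=I$. Next let $p=P_Y(w-F(w))$, so that
$(w-F(w)-p)^\top(w-p)\le0$. Using \eqref{eq:low} with $y=p$, we get
\[
V(w)^2\le F(w)^\top(w-p)\le\frac1{I^2}+\frac HI\,V(w).
\]
Thus $s=I\,V(w)$ satisfies $s^2\le1+Hs$. It follows that $s\le H+1$, and so
$V(w)\le\delta_{\rm low}$.
\end{proof}

The parameters and accuracy criteria are those of \cite[Theorem~2]{LPS}. The
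bound stated there is $O(I^{1+8/(1-2\eta)})$ for small $\eta>0$. Ours is
$O(I^9\ln^2I)$, which is essentially the same order with different constants,
and it needs no normalization of $L_F+L_G$.

\section{An example}\label{sec:example}

We show that the proof of Proposition~\ref{prop:key} cannot do without an
auxiliary point, and that it loses only a constant factor. To this end we add a
third coordinate to the rotation example of \cite[Section~5]{LPS}.

Let $B$ be the closed unit disc in $\mathbb R^2$, let $J$ be the rotation by a
right angle, and let $Y=B\times[-1,1]$. For $a\in(0,1]$ and $\mu\in[0,1/4]$,
define
\[
\Psi(p,s)=\big(Jp+\mu p,\ s+a(1-\|p\|)\big).
\]
Here $D^2=8$, and we may take $L=M=3$. If $\|p\|=1$, a step of size
$\gamma\ge2\mu$ from $(p,0)$ leads to $((1-\gamma\mu)p-\gamma Jp,\,0)$. This
point has squared norm $(1-\gamma\mu)^2+\gamma^2\ge1$, so it is projected back
onto the circle $C=\{(p,0):\|p\|=1\}$.

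Start on $C$. As long as the stepsizes are at least $2\mu$, every average has
the form $z=(q,0)$ with $\|q\|\le1$. Take $y=(-Jq/\|q\|,-1)$, or $y=(0,-1)$ if
$q=0$. Then
\begin{equation}\label{eq:lower}
\Psi(z)^\top(z-y)=\mu\|q\|^2+\|q\|+a(1-\|q\|)\ge a.
\end{equation}
Two choices of $\mu$ are of interest.

\begin{itemize}
\item Let $\mu=0$. Then $\Psi$ is Lipschitz on $Y$ and monotone on the disc
$B\times\{0\}$, which contains all iterates and all averages. Yet, by
\eqref{eq:lower}, PATA with $F=\Psi$, $G=0$ and $\varepsilon_0<a$ never leaves
its first loop. So monotonicity on the convex hull of the iterates does not
suffice for Theorem~\ref{th:main}, and any proof must use it at some further
point. For each $y$, ours uses the single point $v$.

\item Let $\mu=a^2/4$. Then $\Psi$ is monotone on all of $Y$, because for
$x=(p,s)$ and $x'=(p',s')$,
\[
(\Psi(x)-\Psi(x'))^\top(x-x')\ge
\Big(\frac a2\|p-p'\|-|s-s'|\Big)^2.
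\]
Take $a\le1/4$, $\gamma_j=a^2/2$ and $m+1=\lceil a^{-4}\rceil$. Then
$t_m^2\le8a^2+9a^2/4$, so $t_m\le4a\le1$, and the error in \eqref{eq:lower} is
at least $t_m/4$. Since $a$ can be arbitrarily small, \eqref{eq:key} is tight
up to a constant factor.
\end{itemize}

\section{Conclusions}

The convergence of PATA under plain monotonicity follows from one telescoping
sum, centered at the point $z+t_m(y-z)$, and one passage to the limit in the
outer sequence. The sum bounds the very quantity that the algorithm tests, so
it proves termination of the inner loops and bounds their length at once.
Section~\ref{sec:example} shows that this estimate for a single loop is tight.
We have not determined whether the total count in Theorem~\ref{th:complexity}
is tight as well.

\end{document}
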